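# When Can a Selfish Stackelberg Leader Ignore Its Followers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parallel links with strictly increasing affine latencies. A selfish leader commits to a split of its flow $\alpha$, and then $k$ followers with splittable flows $r_1\ge\dots\ge r_k$ play a Nash equilibrium. The leader's simplest option is the *aloof* strategy, which routes as though the network were empty. We ask for which flows this is the right thing to do.

The answer is a sharp threshold, $\theta=\min_i i\,r_i$. If $\alpha\le\theta$, the aloof strategy is the leader's unique optimum on every such network. For every fixed choice of rational flows with $\alpha>\theta$, minimising the leader's cost is NP-hard. So against one follower, leading is trivial with at most half of the flow and NP-hard with any larger rational share below one. The hardness concerns exact optimisation: we find the aloof strategy's worst-case approximation ratio for each $k$, which is below $8/7$, and we give an approximation scheme.

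## 1 Introduction

Suppose that a firm must announce how it will spread its traffic over some shared links, and that its competitors will route their traffic afterwards. The firm could try to predict their reaction. Alternatively it could disregard them, and choose the routing that would be cheapest if it were alone. Roughgarden [12] calls this the *aloof* strategy.

Disregarding the competitors involves two mistakes. The firm overlooks that they will crowd the good links, which is a reason to use those links less. It also overlooks that its own traffic drives them off those links, which is a reason to use them more. The mistakes may cancel.

Goldberg and Polpinit [5] introduced the price of selfish Stackelberg leadership for this game. They bound it by letting simple strategies stand in for the leader's optimal one. Their best bound uses the aloof strategy, which they regard as closer to a selfish leader's real behaviour. This suggests a question: when is the aloof strategy exactly what a selfish leader does, and what takes its place otherwise?

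We show that the players' flows decide the matter. Either the two mistakes cancel on every affine parallel-link network, or the leader faces an NP-hard problem.

### 1.1 Summary of results

All results concern parallel links with strictly increasing affine latencies. The leader has flow $\alpha$, the followers have flows $r_1\ge\dots\ge r_k>0$, and
$$\theta=\min_{1\le i\le k} i\,r_i .$$
For one follower, or for several equal ones, $\theta$ is the flow of a single follower.

In Subsection 2.3 we show that if $\alpha\le\theta$, the aloof strategy is the unique optimal strategy (Theorem 1). The same argument shows that if all players move one at a time, in nondecreasing order of flow, then each ignores all later players (Corollary 1).

Subsection 2.5 contains the main result, which is the converse (Theorem 3). Fix any rational flows with $\alpha>\theta$. Then the aloof strategy fails on some two-link network, and minimising the leader's cost is NP-hard. Hardness holds even when the latency functions have only three distinct intercepts. With two intercepts the problem is easy.

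Two further results hold for all flows. The aloof strategy costs the leader at most
$$\rho_k=\frac{8k^2+12k+4}{7k^2+12k+4}$$
times its optimum, and this is tight for every $k$ (Theorem 2). In particular $\rho_1=24/23$. There is also a polynomial-time approximation scheme, which is fully polynomial for fixed $k$ (Theorem 4).

### 1.2 Related work

Orda, Rom and Shimkin [10] proved existence and uniqueness of the Nash equilibrium for splittable flow on parallel links. With affine latencies it can be computed exactly in polynomial time; see Harks and Timmermans [7].

The closest work on selfish leaders is [5] (see also [11]) and that of Wan [13]. The former bounds the social cost for two players. Wan treats two links with convex latencies, and shows that leading is worth as much as optimally delegating one's flow to independent agents. Correa and Stier-Moses [3] analyse a heuristic for a leader with price-taking followers. Castiglioni et al. [2] separate easy from hard cases of leadership when each player chooses a single resource. We know of no earlier classification for splittable flow.

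More is known about a leader who minimises *social* cost against infinitesimal followers. Roughgarden [12] proved that problem NP-hard on affine parallel links, and Kumar and Marathe [9] gave an approximation scheme. Like [12], we reduce from a partition problem, and our scheme follows the pattern of guessing and dynamic programming in [9]. The two objectives nevertheless behave differently. Against a single atomic follower, a benevolent leader can simply induce the social optimum [5], whereas we show that a selfish leader's problem can be NP-hard.

In a single market with linear demand and identical unconstrained firms, a leader produces the monopoly quantity however many firms follow. See Anderson and Engers [1], and Hinnosaar [8], who calls this *Stackelberg independence*. Theorems 1 and 3 determine exactly which flows preserve that property in the routing game. Our tools include two classical facts: the Hardy–Littlewood rearrangement inequality [6], and a continuous form of Helmert's orthogonal transformation (Lemma 1). We prove the forms we need.

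### 1.3 Model, Notation and Terminology

There are $n$ links. Link $j$ has latency $\ell_j(f)=a_jf+b_j$, with $a_j>0$ and *intercept* $b_j\ge0$. Its *width* is $\mu_j=1/a_j$, and $M=\sum_j\mu_j$. The total flow is $D=\alpha+\sum_i r_i$. A player's cost is the sum over links of its flow times the latency. We write $z_+=\max\{z,0\}$. In computational statements all data are rational and given in binary.

**Definition 1.** A *strategy* of the leader is a vector $x\ge0$ with $\sum_jx_j=\alpha$. It presents the followers with intercepts $c_j=a_jx_j+b_j$. Let $L_j$ be the latency of link $j$ in the followers' resulting Nash equilibrium. The leader's cost is $J(x)=\sum_jx_jL_j$, and a strategy is *optimal* if it minimises $J$.

**Definition 2.** The *aloof* strategy minimises $\sum_jx_j\ell_j(x_j)$. Explicitly, $x_j=\mu_j(\nu-b_j)_+/2$, where $\nu$ makes the total equal to $\alpha$.

**The followers' response.** Put $R_i=r_i+\dots+r_k$ and $R_{k+1}=0$. On the real line define
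$$Y(y)=y+\sum_{i=1}^k\min\{y,r_i\}=\min_{1\le i\le k+1}(iy+R_i),\qquad 
\varphi(w)=Y^{-1}(w)=\max_{1\le i\le k+1}\frac{w-R_i}{i}.$$
The slopes of $\varphi$ lie between $1/(k+1)$ and $1$. For $B\ge0$ let
$$\pi_B(X)=X\varphi(B-X),\qquad V(B)=\max_{X\le\alpha}\pi_B(X),\qquad \xi(B)=\min\{\alpha,B/2\}.$$
A *maximiser* of $\pi_B$ always means one over $X\le\alpha$. For $X\ge0$, the function $\pi_B$ is the maximum of the $k+1$ parabolas $X(B-R_i-X)/i$.

**Sorting.** Given $g\in\mathbb R^n$, lay the links along $[0,M)$ in nondecreasing order of $g_j$, with link $j$ occupying a half-open interval of length $\mu_j$. Let $g^*(t)$ be the value on the link covering $t$. For a step function $h$, put
$$\hat h(t)=t\,h(t)-\int_0^th .$$
For a vector $g$, we write $\hat g$ for the transform of $g^*$. Thus
$$\hat g(t)=\sum_j\mu_j\,(g^*(t)-g_j)_+ . \tag{1}$$
This is a nondecreasing step function, which jumps exactly where $g^*$ does.

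## 2 The Leader's Optimal Strategy

We begin in Section 2.1 with two links. Section 2.2 expresses the leader's cost on any network in terms of two-link problems. Sections 2.3 and 2.4 use this to analyse the aloof strategy. Section 2.5 proves hardness above the threshold, and Section 2.6 gives the approximation scheme.

### 2.1 A Two-Link Example

Let $\alpha=2$, and let there be one follower, of flow $1$. Take $\ell_1(f)=f$ and $\ell_2(f)=f+B$, with $3\le B\le4$. If $X=x_1-x_2\ge0$, the follower leaves a latency difference of $\max\{(B-X)/2,\;B-1-X\}$. Hence
$$J=3+B-\tfrac12\max\{X(B-X)/2,\;X(B-1-X)\}.$$

There are two candidates for the optimum. The aloof choice $X=B/2$ peaks the first parabola, on which the follower uses both links. The choice $X=(B-1)/2$ peaks the second, on which the follower stays on link 1. The first is better for $B<2+\sqrt2$, and the second for $B>2+\sqrt2$.

So as link 2 gets worse, there is a point at which the leader abruptly moves flow *onto* it. This jump is the source of our hardness result.

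### 2.2 Decomposing the Leader's Cost

**Lemma 1.** *For step functions $g,h$ on $[0,M)$ and $0<s<M$,*
$$\frac1M\int_0^Mh-\frac1s\int_0^sh=\int_s^M\hat h\,\frac{dt}{t^2}, \tag{2}$$
$$\int_0^Mgh-\frac1M\int_0^Mg\int_0^Mh=\int_0^M\hat g\,\hat h\,\frac{dt}{t^2}. \tag{3}$$

*Proof.* The derivative of $t^{-1}\int_0^th$ is $\hat h/t^2$. The function $\int_0^tgh-t^{-1}\int_0^tg\int_0^th$ vanishes near $0$ and has derivative $\hat g\hat h/t^2$. ∎

**Lemma 2.** *For each strategy $x$, the latencies $L_j$ are obtained from the $c_j$ by a common strictly increasing function, and $\hat L=\varphi(\hat c)$. Explicitly, define $\gamma_1\ge\dots\ge\gamma_k$ by $\sum_j\mu_j(\gamma_i-c_j)_+=Y(r_i)$. Then*
$$L_j=\frac{c_j}{k+1}+\sum_{i=1}^k\frac{\max\{c_j,\gamma_i\}}{i(i+1)}. \tag{4}$$

*Proof.* Let $\lambda_i$ be follower $i$'s marginal cost at equilibrium. Its flow on link $j$ is $\mu_j(\lambda_i-L_j)_+$, so $\lambda_1\ge\dots\ge\lambda_k$. Also $c_j=H(L_j)$, where $H(z)=z-\sum_i(\lambda_i-z)_+$ is strictly increasing. For every $z$,
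$$(H(z)-c_j)_+=(z-L_j)_++\sum_i(\min\{z,\lambda_i\}-L_j)_+ .$$
Multiplying by $\mu_j$ and summing gives
$$\sum_j\mu_j(H(z)-c_j)_+=Y\Big(\sum_j\mu_j(z-L_j)_+\Big).$$
Taking $z=L^*(t)$ gives $\hat c=Y(\hat L)$, and taking $z=\lambda_i$ gives $H(\lambda_i)=\gamma_i$. So $H^{-1}$ is the identity above $\gamma_1$, has slope $1/(i+1)$ between $\gamma_{i+1}$ and $\gamma_i$, and has slope $1/(k+1)$ below $\gamma_k$. This is (4). ∎

For a strategy $x$, put
$$u=c^*-b^*,\qquad B(t)=\hat b(t),\qquad X(t)=B(t)-\hat c(t)=\int_0^tu-t\,u(t).$$
The function $B(t)$ depends only on the network. Since $c\ge b$, we have $u\ge0$. Also $\int_0^Mu=\alpha$. Therefore
$$X(t)\le\int_0^tu\le\alpha. \tag{5}$$

**Lemma 3.** *Let $J_0=\alpha(D+\sum_j\mu_jb_j)/M$, and let $M(\beta)$ be the total width of the links with $b_j\le\beta$. Then*
$$J(x)=J_0-\int_0^M\pi_{B(t)}(X(t))\,\frac{dt}{t^2}+\Delta, \tag{6}$$
*where*
$$\Delta=\int_0^\infty\Big(\sum_{j:\,b_j\le\beta}\mu_jL_j-\int_0^{M(\beta)}L^*\Big)\,d\beta. \tag{7}$$
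*The integrand in (7) is nonnegative. Moreover, $\Delta=0$ if and only if $c_i\le c_j$ whenever $b_i<b_j$.*

*Proof.* Writing $b_j=b_{\max}-\int_0^{b_{\max}}\mathbf 1[b_j\le\beta]\,d\beta$, and likewise for $b^*$, shows that $\Delta=\int b^*L^*-\sum_j\mu_jb_jL_j$. The vectors $c$ and $L$ have the same order, so
$$J(x)=\sum_j\mu_j(c_j-b_j)L_j=\int_0^MuL^*+\Delta .$$
Now apply (3), using $\int L^*=D+\sum_j\mu_jb_j$, $\hat u=-X$ and $\hat L=\varphi(B-X)$. This gives (6).

The integrand in (7) compares a set of links with the lowest-latency portion of the same width. It is therefore nonnegative, and it vanishes exactly when no link in the set has a higher latency than a link outside it. ∎

**Observation 1.** *The aloof strategy has $\Delta=0$ and $X(t)=\xi(B(t))$.*

Indeed, $c_j=\max\{b_j,(b_j+\nu)/2\}$ is strictly increasing in $b_j$, so $\Delta=0$ and $u=(\nu-b^*)_+/2$. If $b^*(t)\le\nu$, then $X(t)=B(t)/2$, which is at most $\alpha$ by (5). Otherwise $X(t)=\alpha$, and $B(t)\ge2\alpha$ by (1).

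### 2.3 Optimality of the Aloof Strategy up to the Threshold

**Lemma 4.** *The function $\pi_B$ is strictly increasing for $X\le\min\{\theta,B/2\}$ and strictly decreasing for $X\ge B/2$. In particular all maximisers lie in $[0,\xi(B)]$, and if $\xi(B)\le\theta$ then $\xi(B)$ is the only one.*

*Proof.* Away from the kinks of $Y$,
$$\min\{\theta,Y(y)\}\le yY'(y)\le Y(y). \tag{8}$$
To see this, note that $yY'=Y-R_i$ on the piece of slope $i$. Either $i=k+1$ and $R_i=0$, or $y>r_i$ and $iy>\theta$.

Put $y=\varphi(B-X)$, so that $Y(y)=B-X$. The derivative $\pi_B'(X)=y-X/Y'(y)$ has the sign of $yY'(y)-X$. By (8), it is positive for $X<\min\{\theta,B/2\}$ and negative for $X>B/2$. ∎

**Theorem 1.** *If $\alpha\le\theta$, the aloof strategy is the unique optimal strategy on every network of parallel links with strictly increasing affine latencies.*

*Proof.* By Observation 1 and Lemma 4, the aloof strategy maximises the integrand of (6) at every $t$, and it has $\Delta=0$. So it is optimal.

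Any optimal strategy must likewise have $X=\xi(B)$ and $\Delta=0$. By (2), $X$ and $\int u=\alpha$ determine $u$, so $c^*$ is the same as for the aloof strategy. Since $\Delta=0$, the links of any one intercept can be placed in the same interval in the orders of $b$ and of $c$. The aloof $c^*$ is constant on that interval, so each $c_j$ is determined. ∎

**Corollary 1.** *On such a network, suppose that all players move one at a time, in nondecreasing order of flow. There is a unique subgame perfect equilibrium. In it, each player uses the aloof strategy for the intercepts left by the earlier players.*

*Proof.* We use backward induction; the claim is clear for the last player. Consider a player of flow $\alpha$ whose successors all play aloof.

By Observation 1, an aloof move of flow $r$ applies a strictly increasing function to the intercepts. It replaces their transform $\hat c$ by $Y_r^{-1}(\hat c)$, where $Y_r(y)=y+\min\{y,r\}$. So Lemma 3 holds with $Y$ replaced by the composition of the successors' maps $Y_r$, the last player's being innermost.

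This composition is concave and fixes $0$, so $yY'\le Y$. If every factor has slope $2$ at its argument, equality holds. Otherwise the innermost factor of slope $1$ has argument $2^dy>r\ge\alpha$ for some $d\ge0$, and $Y'(y)\ge2^d$. Thus (8) holds with $\alpha$ in place of $\theta$, and the proofs of Lemma 4 and Theorem 1 apply. ∎

The next observation holds for all flows.

**Observation 2.** *With at most two distinct intercepts, an optimal strategy can be found in polynomial time.*

With one intercept, $B(t)=0$ and the aloof strategy is optimal. With two, let the links of lower intercept have total width $M_1$. Then $B(t)$ is $0$ before $M_1$ and a constant $B$ afterwards. Given $X\in[0,\xi(B)]$, spread $X$ over the lower links and $\alpha-X$ over all links, both in proportion to width. This strategy has $\Delta=0$ and cost
$$J_0-(1/M_1-1/M)\,\pi_B(X). \tag{9}$$
By (6), it is optimal when $X$ is a maximiser of $\pi_B$. To find one, it suffices to examine $\alpha$ and the apexes of the $k+1$ parabolas.

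### 2.4 A Tight Bound on the Cost of Being Aloof

**Theorem 2.** *With $k$ followers and arbitrary flows, the aloof strategy costs the leader at most $\rho_k\min_xJ(x)$. For each $k$, no smaller constant is valid.*

*Proof.* Let $\varepsilon_k=k^2/(4(k+1)(2k+1))$, so that $\rho_k=1/(1-\varepsilon_k)$. By (2),
$$J_0=\alpha\Big(\frac DM+\min_jb_j\Big)+\int_0^M\alpha B(t)\,\frac{dt}{t^2}.$$
In view of (6) and Observation 1, it suffices to prove, for $B>0$ and $\xi=\xi(B)$, that
$$V(B)-\pi_B(\xi)\le\varepsilon_k\,(\alpha B-\pi_B(\xi)). \tag{10}$$

Let $y=\varphi(B-\xi)$, so that $\xi/(k+1)\le y\le B$. Since $\varphi$ has slope at most $1$, we have $\pi_B(X)\le X(y+\xi-X)$ on $[0,\xi]$. If $y\ge\xi$, the left side of (10) is zero and the right side is nonnegative.

Otherwise the left side is at most $(\xi-y)^2/4$, while $\alpha B-\pi_B(\xi)\ge\xi(2\xi-y)$. With $\tau=y/\xi$, the ratio of these bounds is $(1-\tau)^2/(4(2-\tau))$. This decreases on $[0,1]$ and equals $\varepsilon_k$ at $\tau=1/(k+1)$.

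For tightness take $\alpha=k+1$, all $r_i=1$, $\ell_1(f)=f$ and $\ell_2(f)=af+2(k+1)$. As $a\to0$, the aloof cost tends to $(k+1)(2k+1)$. Choosing $X=(k+2)/2$ in (9) saves $k^2/4$ in the limit. ∎

### 2.5 Hardness above the Threshold

The jump of Section 2.1 occurs whenever $\alpha>\theta$. The following lemma records what we need about it. Its proof is in the appendix.

**Lemma 5.** *Fix rational flows with $\alpha>\theta$. For some $B$, the point $\xi(B)$ is not a maximiser of $\pi_B$. Moreover, there is an algebraic number $B^*>0$ with the following properties.*

1. *For $0\le B<B^*$, the only maximiser of $\pi_B$ is $\xi(B)$.*
2. *The maximisers of $\pi_{B^*}$ are algebraic numbers $0<z_1<\dots<z_s=\xi(B^*)$, with $s\ge2$.*
3. *There are constants $g_1>\dots>g_s$ and $\kappa>0$ such that, as $\delta\downarrow0$, uniformly in $X\le\alpha$,*
$$\pi_{B^*+\delta}(X)\le V(B^*)+\delta g_h-\kappa(X-z_h)^2+O(\delta^2),$$
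*where $z_h$ is a maximiser nearest to $X$. If also $|X-z_h|\le2\delta^2$, then $\pi_{B^*+\delta}(X)=V(B^*)+\delta g_h+O(\delta^2)$.*

The reduction works as follows. Two cheap links tie up a prescribed amount of the leader's flow. The remaining links share one intercept, and on them $B(t)$ is just above $B^*$. There the leader wants $X(t)$ to be near $z_1$ or $z_2$, with a slight preference for $z_1$. It has only enough spare flow to achieve $z_1$ on a certain fraction of their width, so it must select links of exactly the right total width.

**Theorem 3.** *Fix any $k\ge1$ and any positive rational flows with $\alpha>\theta$. The aloof strategy is not optimal on some two-link network. Furthermore, given parallel links with strictly increasing affine latencies and a rational bound, it is NP-hard to decide whether $\min_xJ(x)$ is at most that bound. This holds even with only three distinct intercepts.*

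*Proof.* The first claim follows from Lemma 5 and (9).

For the second we reduce from PARTITION, which is NP-complete [4]: given positive integers $e_1,e_2,\dots$ with even sum $2S$, decide whether some of them sum to $S$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the flows.

**Parameters.** Fix a rational $p\in(0,1/4)$, small enough that $p\alpha<(z_3-z_2)/4$ if $s\ge3$. Let $\Lambda$ be a sufficiently large constant; the hidden constants will not depend on it. Choose rationals $B_1,v,A$ such that, with $\delta=B_1-B^*$,
$$\frac1{\Lambda S^2}\le\delta\le\frac2{\Lambda S^2},\qquad z_1-2\delta^2\le v\le z_1,\qquad z_2-2\delta^2\le A\le z_2-\delta^2 .$$
This takes polynomial time, since $B^*,z_1,z_2$ are fixed algebraic numbers. We have $0<v<A<\alpha$ and $2A<B^*$. Put
$$\bar X=pA+(1-p)v,\qquad m=\frac{\alpha-A}{A-\bar X},\qquad \eta_0=\frac p{1+m-pm}.$$
Then $0<m=O(1)$ and $\Omega(1)\le\eta_0<1/4$.

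By Lemma 5(1), $A$ is the only maximiser of $\pi_{2A}$. Hence
$$\Gamma=\pi_{2A}(A)-\max_{X\le A-\delta m}\pi_{2A}(X)$$
is positive. It is a rational number computable in polynomial time, by maximising $k+1$ parabolas on $[0,A-\delta m]$. Put
$$K=\frac1{\delta m}+\frac{\alpha B_1}{\Gamma}\ \ge1 .$$

**The network.**

| Link | Width | Intercept |
|---|---|---|
| link 1 | $\mu_1=1/(K+1)$ | $0$ |
| link 2 | $\mu_2=K/(K+1)$ | $b_2=2A(K+1)$ |
| one link for each $e_i$ | $\eta_0me_i/S$ | $b_3=b_2+B_1-2A$ |
| one large link | $(1-2\eta_0)m$ | $b_3$ |

Call the links of intercept $b_3$ the *bundle*. Its width is $m$, so $M=1+m$. By (1), $B(t)$ equals $0$, $2A$ and $B_1$ on $[0,\mu_1)$, $[\mu_1,1)$ and $[1,M)$ respectively. Under $dt/t^2$, the second interval has weight $K$ and the third has weight $\omega=m/M<1$.

Let $\mathbf P$ and $\mathbf E$ refer to the probability measure $dt/(\omega t^2)$ on $[1,M)$. For $0\le\eta\le1$,
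$$\psi(\eta):=\mathbf P\big([1,1+\eta m)\big)=\frac{\eta M}{1+\eta m},\qquad \psi(\eta_0)=p,\qquad \psi'\ge\frac1M. \tag{11}$$

For any strategy, put $A'=\int_0^1u$. Equation (2) gives $MA'=\alpha+m\,\mathbf EX$, and the definition of $m$ gives $MA=\alpha+m\bar X$. Therefore
$$A'-A=\omega\,(\mathbf EX-\bar X). \tag{12}$$

We claim that a partition exists if and only if some strategy costs at most $J_0-\Pi$, where
$$\Pi=K\pi_{2A}(A)+\omega\big(p\,\pi_{B_1}(A)+(1-p)\,\pi_{B_1}(v)\big).$$

**From a partition to a strategy.** A partition gives bundle links of total width $\eta_0m$. Leave these links and link 2 empty. Put $A$ on link 1, and spread $\alpha-A$ over the rest of the bundle in proportion to width.

Then $c_1=b_2/2$, so $\Delta=0$. The function $X$ is $0$ on $[0,\mu_1)$, is $A$ on $[\mu_1,1+\eta_0m)$, and is constant afterwards. Since $A'=A$, equations (11) and (12) show that this constant is $v$. By (6), the cost is $J_0-\Pi$.

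**From a strategy to a partition.** Suppose that $J(x)\le J_0-\Pi$. Since $\pi_0\le0$,
$$\int_{\mu_1}^1\pi_{2A}(X)\,\frac{dt}{t^2}+\omega\,\mathbf E\,\pi_{B_1}(X)-\Delta\ \ge\ \Pi. \tag{13}$$

*Step 1: $A'$ cannot be much below $A$.* By (5), $X\le A'$ on $[0,1]$. On $[1,M)$ the function $X=B_1-\hat c$ is nonincreasing. So $X\le A'$ everywhere.

If $A'\le A-\delta m$, then, as $V(B_1)\le\alpha B_1$, the left side of (13) is at most
$$K\pi_{2A}(A)-K\Gamma+\omega\alpha B_1<K\pi_{2A}(A)\le\Pi .$$
Hence $A'>A-\delta m$, and (12) gives
$$\mathbf EX\ge\bar X-O(\delta). \tag{14}$$

*Step 2: $X$ is near $z_2$ with probability about $p$.* For $t\in[1,M)$, let $z_{h(t)}$ be the maximiser nearest to $X(t)$, taking the smaller in a tie. Put $d=X-z_h$ and $q=\mathbf P(h\ge2)$.

The integral in (13) is at most $K\pi_{2A}(A)$. Apply Lemma 5(3) to the remaining terms on both sides, using $\mathbf E g_h\le g_1-q(g_1-g_2)$. We obtain
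$$\kappa\,\mathbf Ed^2+\Delta/\omega+\delta(g_1-g_2)(q-p)\le O(\delta^2). \tag{15}$$
Thus $q\le p+O(\delta)$ and $\mathbf Ed^2=O(\delta)$, whence $\mathbf E|d|=O(\sqrt\delta)$.

It follows that $\mathbf EX\le z_1+p\alpha+O(\sqrt\delta)$, and then (12) gives $A'\le z_2+p\alpha+O(\sqrt\delta)$. If $s\ge3$, the choice of $p$ yields $X\le A'<(z_2+z_3)/2$. So in all cases $h$ takes only the values $1$ and $2$. Consequently
$$\mathbf EX-\bar X=(q-p)(z_2-z_1)+O(\sqrt\delta).$$
By (14), $q\ge p-O(\sqrt\delta)$. Substituting this into (15), we conclude that
$$|q-p|=O(\sqrt\delta),\qquad \Delta=O(\delta^{3/2}). \tag{16}$$

Since $X$ is nonincreasing on $[1,M)$, the set where $h=2$ is an interval $[1,1+\eta m)$. By (11) and (16), $0<\eta<1$ and $|\eta-\eta_0|=O(\sqrt\delta)$. At its right end $X$ jumps, and hence so does $c^*$. The links lying before this point in the order of $c$ therefore form a set $T$ of width exactly $1+\eta m$.

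*Step 3: link 2 belongs to $T$.* Suppose not. In the order of $c$, link 2 then occupies an interval $I\subseteq[1+\eta m,M)$ of length $\mu_2\ge1/2$, so $\mathbf P(I)=\Omega(1)$. On $I$ the function $X$ is constant and $h=1$. Since $\mathbf Ed^2=O(\delta)$, this constant is $z_1+O(\sqrt\delta)$.

On the other hand $X(1)>(z_1+z_2)/2$. For $t\in I$, equation (1) and $\hat L=\varphi(B_1-X)$ give
$$M\,(L_2-L^*(1))\ \ge\ \hat L(t)-\hat L(1)\ \ge\ \frac{X(1)-X(t)}{k+1}=\Omega(1).$$
For $b_2\le\beta<b_3$, the integrand of (7) is
$$\mu_1L_1+\mu_2L_2-\int_0^1L^*\ \ge\ \mu_2\,(L_2-L^*(1))=\Omega(1),$$
where we used $\mu_1L_1\ge\int_0^{\mu_1}L^*$. As $b_3-b_2>\delta$, we get $\Delta=\Omega(\delta)$. This contradicts (16) when $\Lambda$ is large.

*Step 4: reading off the partition.* The bundle links in $T$ have total width $\eta m$ or $\eta m+\mu_1$, according as link 1 is in $T$ or not. Since $\mu_1\le\delta m$, they make up a fraction $\eta_0+O(\sqrt\delta)$ of the bundle. The large link makes up more than half of the bundle, so it is not among them. Since $\eta_0=\Omega(1)$, the integers whose links lie in $T$ satisfy
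$$\Big|\sum e_i-S\Big|=O(S\sqrt\delta)=O(\Lambda^{-1/2})<1 .$$
They therefore sum to $S$. ∎

### 2.6 An Approximation Scheme

The reduction uses numbers of high precision. The next theorem shows that this is unavoidable unless P = NP.

**Theorem 4.** *Let the network and the flows be given by an input of length $N$, and let $0<\varepsilon<1$. A strategy of cost at most $(1+\varepsilon)\min_xJ(x)$ can be found in time $(N/\varepsilon)^{O(\min\{k,1/\varepsilon\})}$.*

*Proof.* It suffices to achieve a factor $1+O(\varepsilon)$ when $1/\varepsilon\ge2$ is an integer. Put $k'=\min\{k,1/\varepsilon\}$. For vectors $x\ge0$ and $\sigma=(\sigma_1,\dots,\sigma_{k'})$, define
$$G(x,\sigma)=\sum_jx_j\Big(\frac{c_j}{k+1}+\sum_{i=1}^k\frac{\max\{c_j,\sigma_{\min\{i,k'\}}\}}{i(i+1)}\Big).$$
Call $\sigma$ *valid* for $x$ if
$$\sum_j\mu_j(\sigma_i-c_j)_+\ge Y(r_i)\qquad(1\le i\le k'). \tag{17}$$

If $x$ is a strategy and $\sigma$ is valid for it, then $J(x)\le G(x,\sigma)$ by (4). If $\sigma_i=\gamma_i$ for all $i\le k'$, then also $G\le(1+\varepsilon)J$. This is clear for $k'=k$. Otherwise, with $Q=\sum_jx_j\max\{c_j,\gamma_{k'}\}$, we have $G-J\le Q/(k'+1)$ and $J\ge k'Q/(k'+1)$.

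Let $x^\circ$ be optimal. Its levels $\gamma_i$ lie between $r_k/M$ and $b_1+a_1(\alpha+Y(r_1))$. By enumerating $(N/\varepsilon)^{O(k')}$ vectors of powers of $1+\varepsilon$, we can guess $\sigma$ with
$$(1+\varepsilon)\gamma_i\le\sigma_i\le(1+\varepsilon)^2\gamma_i .$$
Then $G(x^\circ,\sigma)\le(1+\varepsilon)^3J(x^\circ)$. Since $c\ge0$, the left side of (17) at $x^\circ$ is at least $(1+\varepsilon)Y(r_i)$.

Now restrict each $x_j$ to multiples of $\varepsilon\alpha/n$, require $(1-\varepsilon)\alpha\le\sum_jx_j\le\alpha$, and round each term of (17) down to a multiple of $\varepsilon Y(r_i)/n$. Rounding $x^\circ$ down gives a feasible solution of this problem and does not increase $G$. Since $G$ is a sum over links, dynamic programming minimises it. The state consists of the flow allocated so far and the $k'$ rounded sums, each capped at $Y(r_i)$. There are at most $(n/\varepsilon+1)^{k'+1}$ states.

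Let $x$ be the result, and let $\zeta=\alpha/\sum_jx_j\le1/(1-\varepsilon)$. Replacing $x$ by $\zeta x$ multiplies each $c_j$ by at most $\zeta$. So $\zeta\sigma$ is valid for the strategy $\zeta x$, and
$$J(\zeta x)\le\zeta^2G(x,\sigma)\le\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\,J(x^\circ).$$
We output the best strategy over all guesses, evaluating $J$ by (4). ∎

## 3 Conclusions

On parallel links with strictly increasing affine latencies, a selfish leader can always ignore its followers precisely when $\alpha\le\min_i i\,r_i$. For all other rational flows, exact optimisation is NP-hard, although ignoring the followers loses less than a factor $8/7$. The difficulty comes from commitment, since the simultaneous game on the same network is solvable in polynomial time.

We do not know whether there is a fully polynomial approximation scheme when the number of followers is part of the input. It would also be interesting to know whether Theorem 1 extends to series-parallel networks.

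## 4 Appendix

### 4.1 Proof of Lemma 5

For $B>0$, every maximiser is positive by Lemma 4. A maximiser below $\alpha$ is a local maximum of a parabola attaining $\pi_B$ there, so it is an apex $(B-R_i)/2$. In particular there are finitely many maximisers.

**Failure of $\xi$.** Choose $i$ with $ir_i=\theta$, and choose $B$ with $B-\xi(B)=Y(r_i)$. Then $\xi(B)=\min\{\alpha,Y(r_i)\}$, which exceeds $\theta$ because $Y(r_i)\ge(i+1)r_i$. The slope of $Y$ just to the right of $r_i$ is at most $i$. So the left derivative of $\pi_B$ at $\xi(B)$ is at most $r_i-\xi(B)/i<0$, and $\xi(B)$ is not a maximiser.

**Parts 1 and 2.** Let $B^*$ be the infimum of those $B\ge0$ for which $\xi(B)$ is not the unique maximiser. It is finite by the previous paragraph, and at least $2\theta$ by Lemma 4. Part 1 holds by definition. By continuity, $\xi(B^*)$ is a maximiser of $\pi_{B^*}$.

Suppose it is the only one. Then there is a sequence of values $B\ge B^*$ tending to $B^*$, with maximisers $X_B<\xi(B)$ tending to $\xi(B^*)$. Along a subsequence, $X_B=(B-R_i)/2$ for a fixed $i\le k$. So $\xi(B^*)=(B^*-R_i)/2<B^*/2$, which forces $\xi(B^*)=\alpha$. But then $X_B\ge\alpha$, a contradiction. Hence $s\ge2$.

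We have $z_1=(B^*-R_i)/2$ for some $i\le k$. So, for some $i'$, the number $B^*$ solves
$$\frac{(B-R_i)^2}{4i}=\frac{\xi\,(B-R_{i'}-\xi)}{i'},$$
with either $\xi=\alpha$ or $\xi=B/2$. This polynomial equation has rational coefficients and is not an identity. In the first case the right side is affine in $B$. In the second it vanishes at $B=0$, while the left side does not. Thus $B^*$, and with it every $z_h$, is algebraic.

**Part 3.** Let $y_h=\varphi(B^*-z_h)=V(B^*)/z_h$, and let $i_h$ be the slope of $Y$ just to the right of $y_h$. If $z_h<\alpha$, then $y_h$ is not a kink of $Y$, since otherwise $\pi_{B^*}$ would have a convex kink at an interior maximum. If $z_h=\alpha$, then $\varphi(B^*+\delta-X)\ge y_h$ for all $X\le\alpha$.

In either case, for small $\delta\ge0$ and all $X\le\alpha$ in a fixed neighbourhood of $z_h$,
$$\pi_{B^*+\delta}(X)=\frac{X(B^*-R_{i_h}-X)}{i_h}+\frac{\delta X}{i_h}. \tag{18}$$
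Put $g_h=z_h/i_h$. The first term of (18) has derivative $y_h-g_h$ at $z_h$. This is zero if $z_h<\alpha$, and nonnegative if $z_h=\alpha$. Since $y_1>\dots>y_s$, it follows that $g_1>\dots>g_s$.

The last assertion of the lemma is immediate from (18). With $d=X-z_h$, equation (18) also gives
$$\pi_{B^*+\delta}(X)\le V(B^*)+\delta g_h+\frac{\delta d-d^2}{i_h}\le V(B^*)+\delta g_h-\frac{d^2}{2(k+1)}+\frac{\delta^2}2 .$$

It remains to treat $X$ outside these neighbourhoods. For such $X$ in $[0,\alpha]$, we have $\pi_{B^*+\delta}(X)\le\pi_{B^*}(X)+\alpha\delta$, which stays a fixed amount below $V(B^*)$ when $\delta$ is small. For $X<0$, we have $\pi_{B^*+\delta}(X)\le-X^2/(k+1)$, while $V(B^*)>0$. In both ranges the required bound holds once $\kappa$ is small enough. ∎
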